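# A Short Energy Proof for Negative Momentum in Bilinear Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods may cycle or diverge even on a bilinear min-max game. The main theorem of Gidel et al. (2019) shows that alternating updates converge linearly when one player uses momentum $-1/2$. The proofs of this theorem that we know of locate the roots of a characteristic polynomial. In this paper, we derive it from a single energy identity, which is checked by expanding a few squares. The argument covers the whole range of step-sizes and any rectangular matrix. It slightly improves the original rate and replaces the hidden, problem-dependent constant by $10$. We also give a short proof of the companion result that simultaneous updates diverge.

## 1 INTRODUCTION

Adversarial training methods are often tested on bilinear games, because these games isolate the rotation that makes gradient dynamics fail. Gidel et al. (2019, Thm. 6) found a simple remedy: the players take turns, and the first one uses momentum $-1/2$. For a payoff matrix $A$ and a step-size $\eta\le 1/\sigma_{\max}(A)$, they bound the squared distance $\Delta_t$ to the equilibria by

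$$
\Delta_{t+1}\in O\Big(\max\big\{\tfrac12,\;1-\tfrac{\eta^2\sigma_{\min}^2(A)}{16}\big\}^t\,\Delta_0\Big). \tag{1}
$$

The same theorem says that alternating updates without momentum satisfy $\Delta_t=\Theta(\Delta_0)$.

Their proof splits the dynamics along singular vectors and computes a characteristic polynomial with block determinants. It then locates the real root of a cubic, bounds the complex roots through root–coefficient relations, and checks diagonalizability. We avoid all of these steps. Our starting point is that momentum $-1/2$ averages the first player's last two iterates and then takes an ordinary alternating step. That step is known to conserve an energy (Bailey et al., 2020), so only the averaging remains to be analyzed.

Our contributions are the following:

- We give in §3 a modified energy whose decrease in one step is an explicit sum of nonnegative terms.
- We deduce in §4.1 a non-asymptotic strengthening of (1).
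- We recover in §4.2 the divergence rates for simultaneous updates (Gidel et al., 2019, Thm. 5), now for every momentum $\beta>-1$. The main proof does not use this result.

**Outline.** §2 sets up the problem, §3 presents the energy identity, and §4 states the theorems. §5 compares the argument with earlier work. Two elementary lemmas are proved in §A and all other proofs are in §B. No result of the cited papers is assumed.

## 2 BACKGROUND

**Notation.** Norms are Euclidean for vectors and spectral for matrices. The matrix $A\in\mathbb R^{d\times p}$ is nonzero, and $\sigma_{\min}$ and $\sigma_{\max}$ are its smallest and largest *positive* singular values. The orthogonal projections onto the ranges of $A$ and $A^\top$ are $P$ and $Q$.

**Bilinear games.** We study

$$
\min_{\theta\in\mathbb R^d}\max_{\varphi\in\mathbb R^p}\ \theta^\top A\varphi .
$$

A game with additional linear terms takes this form after a translation, provided that it has an equilibrium. The set of equilibria is $\ker A^\top\times\ker A$, so the squared distance from $(\theta_t,\varphi_t)$ to this set is

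$$
\Delta_t=\|P\theta_t\|^2+\|Q\varphi_t\|^2 .
$$

**Gradient methods with momentum.** For step-sizes $\eta_1,\eta_2>0$, the alternating method is

$$
\begin{aligned}
\theta_{t+1}&=\theta_t-\eta_1A\varphi_t+\beta_1(\theta_t-\theta_{t-1}),\\
\varphi_{t+1}&=\varphi_t+\eta_2A^\top\theta_{t+1}+\beta_2(\varphi_t-\varphi_{t-1}).
\end{aligned} \tag{2}
$$

The simultaneous method uses $A^\top\theta_t$ in the second line. We say that a method *starts at rest* under the usual initialization $(\theta_{-1},\varphi_{-1})=(\theta_0,\varphi_0)$.

**Normalization.** Let $\eta:=\sqrt{\eta_1\eta_2}$ and $\kappa:=\max\{\eta_1/\eta_2,\eta_2/\eta_1\}$, so that $\kappa=1$ for equal step-sizes. Set

$$
B:=\eta A,\qquad x_t:=P\theta_t/\sqrt{\eta_1},\qquad y_t:=Q\varphi_t/\sqrt{\eta_2}.
$$

Since $PA=A=AQ$, the pair $(x_t,y_t)$ follows the same method with matrix $B$ and unit step-sizes. Moreover, $x_t$ and $y_t$ lie in the ranges of $A$ and $A^\top$. Hence

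$$
\Delta_t=\eta_1\|x_t\|^2+\eta_2\|y_t\|^2,\qquad
\|B^\top x_t\|\ge\eta\sigma_{\min}\|x_t\|,\qquad
\|By_t\|\ge\eta\sigma_{\min}\|y_t\|. \tag{3}
$$

## 3 NEGATIVE MOMENTUM DISSIPATES ENERGY

Take $\beta_1=-\frac12$ and $\beta_2=0$, and write $m_t:=\frac12(x_{t-1}-x_t)$ for the momentum term. The alternating method becomes

$$
x_{t+1}=x_t+m_t-By_t,\qquad y_{t+1}=y_t+B^\top x_{t+1}. \tag{4}
$$

This is a step without momentum, taken from $(x_t+m_t,\,y_t)$. The point $x_t+m_t$ is the average of $x_t$ and $x_{t-1}$. A step without momentum conserves

$$
H(x,y):=\|x\|^2+\|y\|^2-\langle x,By\rangle
$$

(Lem. 1). We therefore evaluate $H$ at the averaged point and add a correction:

$$
V(x,y,m):=4H(x+m,y)+2\|x\|^2+2\|m\|^2-\langle x,By\rangle. \tag{5}
$$

**Proposition 1.** *Along (4), let $V_t:=V(x_t,y_t,m_t)$ and $\delta_t:=x_{t+1}-x_t$. Then*

$$
V_t-V_{t+1}=\|B^\top x_t\|^2+\tfrac12\|By_t\|^2+\tfrac32\|m_t\|^2+\big(\|\delta_t\|^2-\|B^\top\delta_t\|^2\big). \tag{6}
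$$

The last term is nonnegative when $\|B\|\le1$, which is exactly the step-size condition in (1). The other three terms measure the two gradients and the momentum, so they control the whole state. Each step therefore removes a fixed fraction of $V$.

## 4 BILINEAR SMOOTH GAMES

### 4.1 Alternating updates

**Theorem 1.** *Consider the alternating method (2).*

*(i) If $\beta_1=-\frac12$, $\beta_2=0$ and $\eta\le1/\sigma_{\max}$, then for every initialization and every $t\ge0$,*

$$
\Delta_t\le10\,\kappa\,\Big(1-\frac{\eta^2\sigma_{\min}^2}{15}\Big)^t\big(\Delta_0+\|P(\theta_0-\theta_{-1})\|^2\big).
$$

*(ii) If $\beta_1=\beta_2=0$ and $\eta<2/\sigma_{\max}$, then for every initialization and every $t\geq 0$,*

$$
M^{-1}\Delta_0\le\Delta_t\le M\Delta_0,\qquad M:=\kappa\,\frac{2+\eta\sigma_{\max}}{2-\eta\sigma_{\max}} .
$$

For equal step-sizes and a start at rest, part (i) reads

$$
\Delta_t\le10\,\big(1-\eta^2\sigma_{\min}^2/15\big)^t\Delta_0,
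$$

which implies (1). For other starts, the extra term is at most $2(\Delta_0+\Delta_{-1})$. The bound thus also covers the distance on pairs of consecutive iterates used in the appendix of Gidel et al. (2019).

**The step-size condition in (ii) is necessary.** Gidel et al. state this part for all $\eta_1,\eta_2\ge0$, but it is false in that generality. Their proof uses a pair of non-real roots, which requires $0<\eta\sigma_{\max}<2$.

Indeed, suppose that $s:=\eta\sigma_{\max}\ge2$. On the plane spanned by a top pair of singular vectors, the normalized update is

$$
\begin{pmatrix}1&-s\\ s&1-s^2\end{pmatrix}.
$$

This matrix has determinant $1$ and trace at most $-2$, and it is not $-I$. It therefore has an eigenvalue below $-1$ or a nontrivial Jordan block at $-1$, and its powers are unbounded. If exactly one step-size is zero, the moving player sees a constant gradient and can drift linearly. So (ii) covers every case in which the claim is true, apart from the trivial case where neither player moves.

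### 4.2 Simultaneous updates

Let $u,v$ be unit vectors with $Av=\sigma_{\max}u$ and $A^\top u=\sigma_{\max}v$.

**Theorem 2.** *Let the simultaneous method start at rest, with $\beta_1=\beta_2=\beta>-1$ and $(\langle u,\theta_0\rangle,\langle v,\varphi_0\rangle)\ne(0,0)$. Then*

$$
\Delta_t\in\Omega\big(\Delta_0(1+c_\beta\,\eta^2\sigma_{\max}^2)^t\big),\qquad
c_\beta:=\begin{cases}1&\text{if }\beta\ge0,\\[1mm] \big(\frac{1+\beta}{1-\beta}\big)^2&\text{if }-1<\beta<0.\end{cases}
$$

*The implied constant may depend on the parameters and on the initialization.*

Gidel et al. (2019, Thm. 5) have the constant $1$ for $\beta\ge0$ and $1/17$ for $-\frac1{16}\le\beta<0$. On the latter interval, $c_\beta\ge(15/17)^2$. A rate involving $\sigma_{\max}$ needs some condition on the initialization, and their proof also selects a suitable starting point.

## 5 RELATED WORK

**Spectral analyses.** The convergence and divergence results reproved here are due to Gidel et al. (2019). Zhang and Yu (2020) apply Schur's stability test to the same characteristic polynomials. They find all parameters for which the alternating method converges, and show that the simultaneous method never converges. They also study the optimally tuned asymptotic exponent for $(\beta_1,\beta_2)=(-\frac12,0)$. Their analysis covers more parameters than ours, and we do not claim that our constant $15$ is optimal. However, a bound on eigenvalues needs a further argument to become a finite-time bound with a uniform constant. Identity (6) gives such a bound directly, with no polynomial or stability test.

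**Energy arguments.** The invariant $H$ and its use for Thm. 1(ii) are due to Bailey et al. (2020, Lem. 7 and Thms. 8–9 in the arXiv version). They do not analyze momentum. Adding a cross term to an energy to obtain strict decay is a classical device, familiar from damped oscillators and from hypocoercivity (Villani, 2009). Averaging one player's iterates before an alternating step also appears, with a recursive average, in the golden ratio primal-dual method of Chang and Yang (2019).

The closest Lyapunov analysis is that of Shugart et al. (2026), who treat the much larger class of $L$-smooth convex-concave games. They use momentum $-\frac12$ for both players and step-size $1/(5L)$. Their proof, like ours, combines a progress inequality with two-sided bounds on a quadratic function of position, gradient and momentum. Their certificate is found by semidefinite programming and verified with tools from symbolic algebra. On bilinear games, their theorem gives an $O(1/T)$ bound on the average squared gradient norm, and it does not cover the parameters of (1). To our knowledge, the function (5) and the identity (6) are new.

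## 6 CONCLUSION

Gidel et al. (2019) describe negative momentum informally as friction. Identity (6) makes this description exact for their method: it gives the energy lost in each step and shows where the step-size condition enters. Their linear convergence theorem follows with explicit constants.

## A LEMMAS

The first lemma is the conservation law for a step without momentum.

**Lemma 1** (Bailey et al., 2020). *If $x'=x-By$ and $y'=y+B^\top x'$, then $H(x',y')=H(x,y)$.*

*Proof.* We have

$$
H(x,y)=\langle x,x'\rangle+\|y\|^2=\|x'\|^2+\langle x',By\rangle+\|y\|^2=\|x'\|^2+\langle y,y'\rangle=H(x',y').\qquad\square
$$

The second lemma compares $V$ with the size of the state.

**Lemma 2.** *If $\|B\|\le1$, then*

$$
\tfrac32\big(\|x\|^2+\|y\|^2\big)\le V(x,y,m)\le15\big(\|x\|^2+\tfrac12\|y\|^2+\tfrac32\|m\|^2\big).
$$

*Proof.* For every $w$ we have $|\langle w,By\rangle|\le\frac12(\|w\|^2+\|y\|^2)$. Taking $w=x+m$ gives $4H(x+m,y)\ge2\|y\|^2$. Taking $w=x$ in the last term of (5) then gives the lower bound.

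For the upper bound, expand (5):

$$
V=6\|x\|^2+4\|y\|^2+6\|m\|^2+8\langle x,m\rangle-5\langle x,By\rangle-4\langle m,By\rangle .
$$

The three cross terms are at most $4\|x\|^2+4\|m\|^2$, $\ \frac52\|x\|^2+\frac52\|y\|^2$ and $4\|m\|^2+\|y\|^2$, respectively. Hence $V\le\frac{25}2\|x\|^2+\frac{15}2\|y\|^2+14\|m\|^2$. $\square$

## B PROOFS OF THE THEOREMS AND PROPOSITION

### B.1 Proof of Prop. 1

We drop the index $t$ and use primes for time $t+1$. The update (4) says that

$$
x'=x+\delta,\qquad m'=-\tfrac12\delta,\qquad y'=y+B^\top(x+\delta),\qquad m=\delta+By .
$$

Expand $H(x'+m',y')$ in the definition of $V'$, and use $H(x',y')=H(x+m,y)$ from Lem. 1:

$$
\begin{aligned}
V'&=4H(x',y')+2\|x'+2m'\|^2-2\|m'\|^2-\langle x'+4m',By'\rangle\\
&=4H(x+m,y)+2\|x\|^2-\tfrac12\|\delta\|^2-\langle x-\delta,By'\rangle .
\end{aligned}
$$

The formula for $y'$ gives $\langle x-\delta,By'\rangle=\langle x-\delta,By\rangle+\|B^\top x\|^2-\|B^\top\delta\|^2$. Subtracting $V'$ from (5), we get

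$$
V-V'=2\|m\|^2+\tfrac12\|\delta\|^2-\langle\delta,By\rangle+\|B^\top x\|^2-\|B^\top\delta\|^2 .
$$

Finally, squaring $m=\delta+By$ gives $-\langle\delta,By\rangle=\frac12\big(\|\delta\|^2+\|By\|^2-\|m\|^2\big)$. Substituting this yields (6). $\square$

### B.2 Proof of Thm. 1

**(i) Momentum $-1/2$.** Let $\mu:=\eta^2\sigma_{\min}^2\le1$. By (6) with $\|B\|\le1$, followed by (3) and Lem. 2,

$$
V_t-V_{t+1}\ \ge\ \mu\big(\|x_t\|^2+\tfrac12\|y_t\|^2+\tfrac32\|m_t\|^2\big)\ \ge\ \frac{\mu}{15}V_t .
$$

Thus $V_t\le(1-\mu/15)^tV_0$. Applying Lem. 2 to both sides gives

$$
\|x_t\|^2+\|y_t\|^2\le10\Big(1-\frac\mu{15}\Big)^t\big(\|x_0\|^2+\tfrac12\|y_0\|^2+\tfrac38\|x_0-x_{-1}\|^2\big).
$$

Undoing the normalization costs at most a factor $\kappa$.

**(ii) No momentum.** By Lem. 1, $H(x_t,y_t)$ is constant. With $s:=\|B\|<2$, the Cauchy–Schwarz inequality gives

$$
\big(1-\tfrac s2\big)\big(\|x\|^2+\|y\|^2\big)\le H(x,y)\le\big(1+\tfrac s2\big)\big(\|x\|^2+\|y\|^2\big).
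$$

Apply this at times $0$ and $t$, and undo the normalization. $\square$

### B.3 Proof of Thm. 2

Let $s:=\eta\sigma_{\max}$ and $z_t:=\langle u,x_t\rangle+i\langle v,y_t\rangle$. The simultaneous method gives

$$
z_{t+1}=(1+\beta+is)z_t-\beta z_{t-1},\qquad z_{-1}=z_0\ne0 .
$$

Let $\lambda,\nu$ be the roots of $X^2-(1+\beta+is)X+\beta$, with $|\lambda|\ge|\nu|$, and let $R:=|\lambda|^2>0$. Then $R\ge|\beta|$ and $\nu=\beta\bar\lambda/R$. The real and imaginary parts of $\lambda+\nu=1+\beta+is$ give

$$
(R+\beta)\,\Re\lambda=R(1+\beta),\qquad(R-\beta)\,\Im\lambda=Rs .
$$

Both right-hand sides are nonzero, so $R>|\beta|$. Substitute these two equations into $R=(\Re\lambda)^2+(\Im\lambda)^2$ and multiply by $(R+\beta)^2/R^2$. Since $|\nu|^2=\beta^2/R$, we obtain

$$
(R-1)(1-|\nu|^2)=\frac{(R+\beta)^2}{R}-(1+\beta)^2=s^2\Big(\frac{R+\beta}{R-\beta}\Big)^2>0 .
$$

As $|\nu|^2\le R$, this forces $|\nu|<1<R$. The ratio $\frac{R+\beta}{R-\beta}$ is at least $1$ if $\beta\ge0$. If $\beta<0$, it increases with $R$ and so is at least $\frac{1+\beta}{1-\beta}>0$. In both cases, $R\ge1+c_\beta s^2$.

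The solution of the recurrence is

$$
z_t=z_0\,\frac{(1-\nu)\lambda^{t+1}-(1-\lambda)\nu^{t+1}}{\lambda-\nu}\qquad(t\ge0).
$$

Since $|\nu|<1<|\lambda|$, the ratio $|z_t|^2/R^t$ tends to a positive limit. The claim follows from $\Delta_t\ge\min\{\eta_1,\eta_2\}\,|z_t|^2$. $\square$
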